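# WHICH COMMUNICATION PREFERENCES CAN A TASK HAVE? A RIGIDITY THEORY OF EDGE SENSITIVITY

Claude

*Autonomous unpublished manuscript*

## Abstract

If a graph, its features, and a graph neural network are all held fixed, can a suitable task make any chosen routes helpful and the others harmful? Edge sensitivities are known to depend on the task. We determine how far this dependence goes.

For residual tanh message passing of depth $L$ and width $d$, every sensitivity field is a strain of a bar framework in $\mathbb R^{Ld}$. On dense random graphs with $n$ nodes we prove a converse with a sharp threshold. Among fewer than $n/L$ nodes, tasks produce every strain, so a set of routes can be given arbitrary preferences exactly when it is independent in the generic rigidity matroid. Among more than $n/L$ nodes, rewiring locally controls the output of the whole graph, and one rewiring improves every task with a nonzero readout. The transition window has bounded width.

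We also solve the population problem. At $k$ locations whose connection profiles have rank $\rho$, the attainable backward signals have dimension exactly $d(k+(L-1)\rho)$. A block graphon therefore allows asymptotically $L$ times fewer independent preferences than its own Bernoulli samples, even when the tasks on those samples stay bounded.

## 1 Introduction

The derivative of a loss with respect to an edge weight says whether a task would like more or less communication along that route. Anonymous (2027) computes this derivative for residual message passing and proves that it is stable under graphon convergence. In one of that paper's experiments, replacing the target while freezing the forward computation reverses about a quarter of the cross-block preferences. We ask how much can be reversed in principle: *as the task varies, which sensitivity fields occur?*

A necessary condition comes from mechanics. Stack the hidden states of node $i$ into $H_i\in\mathbb R^{Ld}$ and its backward signals into $r_i\in\mathbb R^{Ld}$. The sensitivity of a route $ij$ is proportional to
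$$(H_i-H_j)^\top(r_i-r_j).$$
This measures how a bar between $H_i$ and $H_j$ stretches when its ends move with velocities $r_i$ and $r_j$. Sensitivities therefore obey all the compatibility conditions of a bar framework.

The difficulty is the converse. A task supplies only $d$ numbers per node to backpropagation, whereas a velocity has $Ld$ coordinates. The positions and activation gates are all functions of the same input, so they cannot be assumed generic. Refitting the readout also makes the field quadratic in the target.

Our main theorem shows that the mechanical conditions are nevertheless the only ones, on node sets of size up to $n/L$. The proof rests on the fact that the activations of different neurons satisfy no polynomial relation. This lets us certify ranks using artificial gate settings, under which $L-1$ groups of outside nodes each record one layer of the computation.

The same method identifies what a graphon limit loses. In a population, nodes with equal connection profiles receive equal backward messages. Edge sampling separates those profiles, and tasks can exploit the difference.

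## 2 Related Work

**Derivatives with respect to communication.** The model and the sensitivity formula are from Anonymous (2027). Yan et al. (2026) prove convergence of adjoints and parameter gradients on random graphs. Both works follow a given task across graphs. Tomeh & Attali (2026) describe the logits reachable at one node by reweighting its final aggregation with messages frozen. We characterize the range of the derivative over tasks, with each edge acting at every layer.

**Rigidity and network identification.** The closest mathematical precedent is Rin et al. (2024; 2026). They show that recovering a Laplacian from voltage and current measurements is governed by a rigidity matrix. In our terms, they observe the message at every layer and assume that the states are generic. Here genericity has to be proved, and only the last layer meets the task. This restriction is what produces the threshold and the dependence on graphon rank. Sverdlov & Dym (2025) use global rigidity of input coordinates to study geometric GNNs, and Vu et al. (2026) bound the reachable responses of linear mechanical networks.

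**Borrowed techniques.** Linear independence of tanh networks underlies the identifiability results of Fefferman (1994) and Vlačić & Bölcskei (2021). We need algebraic independence, which we deduce from Ax (1971). Certifying a generic rank by one specialization is standard in structural controllability (Lin, 1974), as is trading the number of driven nodes against time (Pequito et al., 2017). Using a self-stress to remove sign constraints follows Roth & Whiteley (1981).

## 3 From Message Passing to a Bar Framework

**Forward computation.** Let $A\in[0,1]^{n\times n}$ be symmetric, with inputs $x_i\in\mathbb R^d$. For symmetric $V$, write $(D_Vf)_i=\frac1n\sum_jV_{ij}(f_j-f_i)$. Fix $B_0,B_1\in\mathbb R^{d\times d}$, a bias $\beta$, and a step $\tau$. Put $\alpha=1-\tau$ and $M_A=B_0+B_1D_A$, and define
$$h^0=x,\qquad t^\ell=\tanh(M_Ah^\ell+\beta),\qquad h^{\ell+1}=\alpha h^\ell+\tau t^\ell,\qquad 0\le\ell<L. \tag{1}$$
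The *gate* of node $i$ at layer $\ell$ is $G_i^\ell=\operatorname{diag}(1-(t_i^\ell)^2)$.

**Tasks and sensitivities.** A *task* is a target $y$ with any finite number of real outputs per node. Its loss is
$$\Phi_y(A)=\min_R\ \frac1{2n}\sum_i\|Rh_i^L-y_i\|^2+\frac\mu2\|R\|_F^2.$$
With $R$ optimal, backpropagation starts from $p_i^L=R^\top(Rh_i^L-y_i)$ and continues by
$$r^\ell=B_1^\top G^\ell p^{\ell+1},\qquad p^\ell=\alpha p^{\ell+1}+\tau B_0^\top G^\ell p^{\ell+1}+\tau D_Ar^\ell. \tag{2}$$
Set $N=Ld$, $H_i=(h_i^0,\dots,h_i^{L-1})$, and $r_i=(r_i^0,\dots,r_i^{L-1})$. Theorem 1 of Anonymous (2027) states that
$$\frac{d}{ds}\Phi_y(A+sV)\Big|_{s=0}=-\frac1{n^2}\sum_{i,j}V_{ij}S_y(i,j),\qquad S_y(i,j)=\frac\tau2(H_i-H_j)^\top(r_i-r_j). \tag{3}$$

**Strains and stresses.** A *route* is any pair of distinct nodes, and $K_U$ is the set of routes inside a node set $U$. For a set $F$ of routes, define
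$$\mathcal S(F)=\{S_y|_F:\ y\text{ a task}\},\qquad \operatorname{Str}(F)=\Big\{\big((H_i-H_j)^\top(v_i-v_j)\big)_{ij\in F}:\ v_i\in\mathbb R^N\Big\}.$$
Elements of $\operatorname{Str}(F)$ are *strains*, and (3) gives $\mathcal S(F)\subseteq\operatorname{Str}(F)$. The orthogonal complement of the strains consists of the *self-stresses*: symmetric $V$ supported on $F$ with $D_VH=0$.

The configuration $H$ is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Then $\dim\operatorname{Str}(F)$ depends only on $F$ and $N$. It is the rank $\operatorname{rk}_N(F)$ in the generic rigidity matroid, and $F$ is *independent* if this rank equals $|F|$. For $|U|=k$, the rank of $K_U$ is $\binom k2$ when $k\le N$ and $Nk-\binom{N+1}2$ otherwise (Asimow & Roth, 1978).

**Standing assumptions.** We take $L\ge2$, $0<\tau<1$, $\mu>0$, and $B_0,B_1$ invertible. We require $B_0-\lambda B_1$ to be invertible when $\lambda$ is an eigenvalue of $-D_A$. For random graphs we impose this on all simple graphs, and for a population we also impose it at almost every degree. For a given graph or population, these conditions exclude a null set of pairs $(B_0,B_1)$. All such $\lambda$ lie in $[0,1]$, so the conditions always hold if $\|B_0^{-1}B_1\|<1$.

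## 4 The Attainable Sensitivities

### 4.1 An exact description and its threshold

The answer on a node set $U$ depends on how well the remaining nodes distinguish its members. Write $A[X,Y]$ for the submatrix with rows $X$ and columns $Y$.

**Theorem 1 (Attainable sensitivities).** *Fix $A$ and a set $U$ of $k$ nodes. For almost every input $x$, the configuration $H$ is generic and the following hold.*

*(a) Suppose $U^c$ contains disjoint sets $U_1,\dots,U_{L-1}$ with $\operatorname{rank}A[U_\ell,U]=k$, and at least $d$ further nodes. Then*
$$\boxed{\mathcal S(K_U)=\operatorname{Str}(K_U).} \tag{4}$$
*Tasks with $d$ outputs suffice.*

*(b) Suppose $U_0\subset U$ omits $2N+2$ nodes of $U$, and $U^c$ splits into sets $U_1,\dots,U_{L-1}$ with $\operatorname{rank}A[U_\ell,U_0]=|U_\ell|$. Then the derivative of $h^L\in\mathbb R^{nd}$ with respect to the weights inside $U$ is surjective, and $S_y|_{K_U}$ determines $p^L$ at all $n$ nodes.*

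On dense random graphs, the two cases meet.

**Corollary 2 (Sharp threshold at $n/L$).** *Let the $A_{ij}$, $i<j$, be independent Bernoulli variables with means in $[\delta,1-\delta]$, where $\delta>0$. Fix $U$ of size $k$. With probability at least*
$$\boxed{1-Ce^{-c|n-Lk|},} \tag{5}$$
*case (a) applies if $Lk<n$, and case (b) applies if $Lk>n$. The constants $C,c>0$ depend only on $L,d,\delta$.*

*On every graph, the conclusion of (b) fails if $Lk<n$, and (4) fails for generic $H$ if $Lk>n+L(N+1)/2$.*

Random graphs thus attain the best possible threshold on both sides, up to an additive constant.

**Which preferences can be prescribed.** In case (a), tasks realize all sign patterns on $F\subseteq K_U$ if and only if $F$ is independent. Independence gives $\mathcal S(F)=\mathbb R^F$, while a nonzero self-stress forbids any pattern agreeing with its signs. The criterion involves the network only through the product $Ld$. For two scalar layers, it says that every nonempty subset of $F$ touching $m$ nodes has at most $2m-3$ routes (Laman, 1970).

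**The smallest forbidden pattern.** Still in case (a), every pattern occurs on $N+1$ nodes. On $N+2$ nodes there is one affine relation $\sum_i\gamma_iH_i=0$, $\sum_i\gamma_i=0$, and the signs of $\gamma$ split the nodes into two groups. The only self-stress, up to scale, is $V_{ij}=\gamma_i\gamma_j$. Hence exactly two strict sign patterns are missing: no task wants more communication within both groups and less between them, and no task wants the reverse.

**Below the threshold, harmless rewiring is invisible.** In case (a), let $V$ be supported on $K_U$. If $V$ is not a self-stress, (3) and (4) give a task whose loss increases to first order. The loss is additive over outputs, so a scalar task has this property too. If $V$ is a self-stress, induction in (1) shows that $A+sV$ has exactly the same hidden states for every $s$. A direction that hurts no task to first order therefore changes nothing at any strength.

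**Above the threshold, sensitivities reveal the labels.** In case (b), suppose the model, graph, and inputs are known. Consider a scalar task with $R\ne0$. The sensitivities inside $U$ determine $p^L$, and the ridge equations give
$$\frac1n\sum_ip_i^L(h_i^L)^\top=-\mu R^\top R.$$
This determines $R$ up to sign. The formula for $p^L$ then determines all $n$ labels, up to the same global sign.

### 4.2 Routes spread over the whole graph

For generic edge weights, the routes need not lie inside a small node set.

**Theorem 3 (Arbitrary route sets).** *For almost every weighted graph $A$ and input $x$, every route set with $\operatorname{rk}_N(F)\le n-d^2-1$ satisfies $\mathcal S(F)=\operatorname{Str}(F)$.*

Equality is impossible when $\operatorname{rk}_N(F)>nd$, because $S_y$ is linear in $p^L$. The bound is therefore sharp up to an additive constant for $d=1$, and up to a factor of about $d$ in general.

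## 5 Populations and Their Samples

A population node is a pair $a=(u,x)$, where the type $u$ lies in a compact metric space. Its law $\pi$ has compact support $\Omega$. We assume that features are noisy, in the sense that $x$ has a density given $u$. Communication is a continuous symmetric kernel $W(u,u')\in[0,1]$. Finite type spaces give block models.

Define
$$T_Wf(u)=\int W(u,u')f(a')\,d\pi(a'),\qquad \deg=T_W1,\qquad D_Wf=T_Wf-\deg\cdot f.$$
The population model is (1)–(3) with $D_W$ in place of $D_A$ and integrals in place of averages. Population tasks are continuous, so their sensitivities have pointwise values.

### 5.1 Population freedom is set by graphon rank

**Theorem 4 (Population dimension).** *Draw $a_1,\dots,a_k$ independently from $\pi$, and let $\rho$ be the dimension of the span of the profiles $W(u_i,\cdot)$ in $L^2(\pi)$. Almost surely, $(H(a_i))_i$ is generic, and the backward signals $(r(a_i))_i$ produced by tasks form a linear space of dimension*
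$$\boxed{d\,\big(k+(L-1)\rho\big).} \tag{6}$$
*The attainable sensitivities among these nodes form a linear space whose dimension is smaller than (6) by at most $\binom{N+1}2$. If $\rho=k$, every strain is attainable.*

For a Gaussian distance kernel with types drawn from a Euclidean density, $\rho=k$ almost surely. For a block model, $\rho$ is at most the number of blocks, so the dimension grows like $dk$ rather than $Ldk$.

### 5.2 Sampling restores the missing preferences

A *sample* consists of independent nodes $a_1,\dots,a_n\sim\pi$ and conditionally independent edges $A_{ij}\sim\operatorname{Bernoulli}(W(u_i,u_j))$. For the next two results, assume $\delta\le W\le1-\delta$ and take $U=\{1,\dots,k\}$.

**Theorem 5 (Bounded tasks on samples).** *Fix $k$ and condition on $a_1,\dots,a_k$. There is a constant $K$, independent of $n$, such that the following holds with probability tending to one. For all $v_1,\dots,v_k$ in the unit ball of $\mathbb R^N$, some task with $\max_j\|y_j\|\le K$ has $r_i=v_i$ for every $i\in U$.*

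The additional preferences of a sample therefore have magnitude of order one. This is compatible with the $O(n^{-1/2})$ stability theorem of Anonymous (2027), which fixes the task before the edges are drawn and averages over routes. The tasks here depend on the sampled neighborhoods of $U$.

### 5.3 One finite rewiring that helps every task

Theorem 1(b) allows perturbations of either sign, but a sampled weight can move in only one direction within $[0,1]$. This constraint turns out not to shift the threshold.

**Theorem 6 (Feasible rewiring).** *Suppose $Lk-n\to\infty$. With probability tending to one, every output in a neighborhood of $h^L$ is produced exactly by some symmetric $A'\in[0,1]^{n\times n}$ that differs from $A$ only inside $U$. In particular, a single such $A'$ satisfies*
$$\Phi_y(A')\le\Phi_y(A)\quad\text{for all tasks }y,$$
*with strict inequality whenever the optimal readout at $A$ is nonzero.*

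The common improvement comes from enlarging the representation, which lowers the ridge cost of every readout. We do not claim that its size is uniform in $n$.

## 6 Discussion

Depth and width determine the dimension of a framework, and its self-stresses constrain the edge sensitivities of every task. Below $n/L$ nodes of a dense random graph there is no other constraint. Above that size, the sensitivities determine the entire backward pass. A graphon predicts the field of each fixed task, but it can substantially underestimate the range of fields over all tasks.

The inclusion $\mathcal S\subseteq\operatorname{Str}$ holds for any smooth activation. Our converses use tanh, a residual connection, generic inputs, and real-valued targets at all nodes. We bound the size of the required tasks only for fixed $k$. Conditioning near the threshold remains open, as does the range between $n$ and $nd$ in Theorem 3.

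## A Proofs and Technical Details

### A.1 Duality and the choice of target

Everything in this subsection also holds for populations. Write $\langle f,g\rangle=\frac1n\sum_if_i^\top g_i$ and $Q(p)=\frac1n\sum_ip_i(h_i^L)^\top$. We run (2) from an arbitrary terminal signal $p^L=p$ and define $S$ by the formula in (3). Both $r$ and $S$ are then linear in $p$.

Given *forces* $f^0,\dots,f^{L-1}$, define their response by
$$\xi^0=0,\qquad \xi^{\ell+1}=\alpha\xi^\ell+\tau G^\ell(M_A\xi^\ell+B_1f^\ell). \tag{7}$$
Since $D_A$ is self-adjoint, $\langle p^{\ell+1},\xi^{\ell+1}\rangle=\langle p^\ell,\xi^\ell\rangle+\tau\langle r^\ell,f^\ell\rangle$. Summing over layers gives, for every $C\in\mathbb R^{d\times d}$,
$$\langle p,\ \xi^L+Ch^L\rangle=\tau\sum_\ell\langle r^\ell,f^\ell\rangle+\operatorname{tr}\big(C^\top Q(p)\big). \tag{8}$$
If $f^\ell=D_Vh^\ell$, then $\xi^L$ is the derivative of $h^L$ in direction $V$. By symmetry of $V$, the first term on the right of (8) is then $-n^{-2}\sum_{i,j}V_{ij}S(i,j)$.

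**Lemma 7 (Choosing the target).** *If $Q(p)=-\mu I$, the task $y=h^L-p$ has terminal signal $p$.*

*Proof.* The optimal readout is the unique solution of $\frac1n\sum_i(Rh_i^L-y_i)(h_i^L)^\top+\mu R=0$. The hypothesis says that $R=I$ solves it. Hence $p^L=h^L-y=p$. □

### A.2 Activations as free variables

We use the following case of Ax (1971, Theorem 3). Let $z_1,\dots,z_m$ be holomorphic on a connected open subset of $\mathbb C^\nu$ and linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})\ge m+\operatorname{rank}(\partial z/\partial x).$$

**Lemma 8 (Algebraic independence).** *Let $M\in\mathbb R^{\nu\times\nu}$ be invertible and let $b^\ell\in\mathbb R^\nu$. Starting from $h^0=x\in\mathbb R^\nu$, set $z^\ell=Mh^\ell+b^\ell$, $t^\ell=\tanh z^\ell$, and $h^{\ell+1}=\alpha h^\ell+\tau t^\ell$. For every nonzero real polynomial $P$, we have $P(x,t^0,\dots,t^{L-1})\ne0$ for almost every $x$.*

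*Proof.* Work on a small complex ball around a real point. We show by induction that the coordinates of $(x,t^0,\dots,t^{\ell-1})$ are algebraically independent over $\mathbb C$. This is clear for $\ell=0$.

Assume it for $\ell$. The vector $(z^0,\dots,z^\ell)$ is an invertible, block triangular affine image of $(x,t^0,\dots,t^{\ell-1})$. Its $(\ell+1)\nu$ coordinates are therefore linearly independent modulo constants. Its Jacobian has rank $\nu$, since $z^0=Mx+b^0$. Because $\tanh z$ is a Möbius function of $e^{2z}$,
$$\mathbb C(z^0,\dots,z^\ell,e^{2z^0},\dots,e^{2z^\ell})=\mathbb C(x,t^0,\dots,t^\ell).$$
By Ax's theorem this field has transcendence degree at least $(\ell+2)\nu$. That is the number of generators on the right, which completes the induction.

Thus $x\mapsto P(x,t(x))$ is a nonzero real-analytic function on $\mathbb R^\nu$, and its zero set is null. □

**Genericity.** Take $M=M_A$, which is invertible by the standing assumptions. The configuration $H$ is an invertible linear image of $(x,t^0,\dots,t^{L-2})$. There are countably many rational polynomials, so $H$ is generic for almost every $x$.

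**Specialization.** States and gates are polynomials in $(x,t)$. Suppose a linear map has entries polynomial in $(x,t)$ and is injective for *one* real value of $(x,t)$, with $t$ treated as free. Applying Lemma 8 to a nonvanishing minor shows that it is injective along the true forward pass for almost every input.

We call a gate *open* if $t_i^\ell\in(-1,1)^d$ and *closed* if $t_i^\ell\in\{\pm1\}^d$. Open gates are invertible, and closed gates are zero.

### A.3 Proof of Theorem 1

**Part (a).** Consider the linear map $(f,C)\mapsto\xi^L+Ch^L$, where the forces are arbitrary on $U$ and zero elsewhere. We show that it is injective at the following specialization:

- On $U$, all gates are open.
- On $U_\ell$, only the gate at layer $\ell$ is open.
- On the remaining nodes, all gates are closed. At $d$ of these nodes we choose inputs so that the vectors $h_j^L$ form a basis, which is possible because $\alpha\ne0$.

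Suppose $\xi^L+Ch^L=0$. At nodes of the third kind, (7) gives $\xi_j^\ell=0$ for every $\ell$. Hence $C=0$ and $\xi^L=0$.

At $j\in U_\ell$, the response is zero through index $\ell$, and $\xi_j^m=\alpha^{m-\ell-1}\xi_j^{\ell+1}$ for $m>\ell$. Since $\xi_j^L=0$, it vanishes at every layer. So every $\xi^m$ is supported on $U$.

For $1\le\ell<L$, the update at layer $\ell$ on $U_\ell$ now reduces to
$$\sum_{i\in U}A_{ji}\xi_i^\ell=0\qquad(j\in U_\ell).$$
The rank hypothesis gives $\xi^\ell=0$. All responses therefore vanish. The gates on $U$ are open, so (7) gives $f=0$.

By specialization, the map is injective for almost every input. By (8), the map $p\mapsto(r|_U,Q(p))$ is its adjoint up to nonzero scalar factors, and is therefore surjective. We can thus prescribe $r|_U$ arbitrarily while imposing $Q(p)=-\mu I$. Lemma 7 supplies the task.

**Part (b).** By (8), both conclusions follow if $p\mapsto S|_{K_U}$ is injective. Split $U\setminus U_0$ into sets $P_0,P_1$ of size $N+1$, and specialize as follows:

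- On $U_0$, all gates are open.
- On $U_\ell$ with $\ell\ge1$, only the gate at layer $\ell$ is open.
- On $P_b$ with $b\in\{0,1\}$, only the gate at layer $b$ is open, and the points $H_i$ affinely span $\mathbb R^N$.

The last requirement can be met. The vector $H_i$ is an invertible linear image of $(x_i,t_i^0,\dots,t_i^{L-2})$, and each of these coordinates can independently take at least two values.

Suppose $S|_{K_U}=0$. Temporarily subtract the values of $H$ and $r$ at one node $o\in U$. The equations $S(i,o)=S(j,o)=S(i,j)=0$ then give $H_j^\top r_i=-r_j^\top H_i$. Letting $H_j$ run through a basis shows that, in the original coordinates, $r_i$ is an affine function of $H_i$ on $U$.

For each layer $\ell$, choose $b\in\{0,1\}$ with $b\ne\ell$. The closed gates give $r^\ell=0$ on $P_b$. Since $P_b$ affinely spans, $r^\ell=0$ on all of $U$.

It follows that $r^0=0$ everywhere and that $r^\ell$ is supported on $U_\ell$ for $\ell\ge1$. At $i\in U_0$, the open gates give $p_i^1=\dots=p_i^L=0$. For $1\le\ell<L$, recursion (2) at these nodes becomes
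$$\sum_{j\in U_\ell}A_{ij}r_j^\ell=0\qquad(i\in U_0).$$
The rank hypothesis gives $r=0$ everywhere. Hence $G^\ell p^{\ell+1}=0$ and $p^{\ell+1}=\alpha^{L-1-\ell}p$ for all $\ell$. Every node has an open gate, so $p=0$. Specialization completes the proof. □

### A.4 Proof of Corollary 2

We use Odlyzko's (1988) argument. On a $j$-dimensional subspace of $\mathbb R^a$, some $j$ coordinates determine the others. A vector of independent Bernoulli entries with means in $[\delta,1-\delta]$ therefore lies in it with probability at most $(1-\delta)^{a-j}$. Exposing columns in turn, an $a\times b$ matrix of such entries has rank below $b$ with probability at most
$$\delta^{-1}(1-\delta)^{a-b+1}. \tag{9}$$

We may assume that $|n-Lk|$ exceeds a constant, by enlarging $C$. If $Lk<n$, reserve $d$ nodes of $U^c$ and split the rest as evenly as possible. Then
$$|U_\ell|-k\ge\frac{n-Lk-d}{L-1}-1.$$
If $Lk>n$, fix $U_0$ and split all of $U^c$ as evenly as possible. Then
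$$|U_0|-|U_\ell|\ge\frac{Lk-n}{L-1}-2N-3.$$
Each relevant submatrix joins disjoint node sets, so its entries are independent. Equation (9) and a union bound give (5).

For the final statement, the derivative in (b) factors through $D_VH|_U\in\mathbb R^{Nk}$, so surjectivity requires $Nk\ge nd$. Also, $\mathcal S(K_U)$ lies in a linear image of $\mathbb R^{nd}$, so (4) requires $Nk-\binom{N+1}2\le nd$. Divide both inequalities by $d$. □

### A.5 Proof of Theorem 3

The polynomial $\det M_A$ is nonzero at $A=0$, so Lemma 8 applies for almost every $A$. For generic $H$, a strain on $F$ is determined by its restriction to a maximal independent subset. We may therefore assume that $F$ is independent, with $|F|+d^2\le n-1$.

Let $\Lambda(V,C)=\xi^L+Ch^L$, where $V\in\mathbb R^F$ and $f^\ell=D_Vh^\ell$. By (8) and Lemma 7, it suffices that $\Lambda$ be injective. Its entries are polynomial in $(A,x,t)$, so we need only one real specialization, in which the symmetric matrix $A$ may have arbitrary entries.

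**Removing the gates.** Replace $(x,t)$ by $\varepsilon(x,t)$, divide $\Lambda$ by $\varepsilon$, and let $\varepsilon\to0$. Injectivity is an open condition, so it suffices to treat the limit. There all gates equal $I$, and $h^0,\dots,h^L$ are free. Define
$$\Psi_{V,C}(\lambda)=\tau\sum_{\ell=0}^{L-1}(\alpha I+\tau B_0+\tau\lambda B_1)^{L-1-\ell}B_1D_Vh^\ell+Ch^L.$$

**Choosing the states.** Take $H$ generic. For each channel $a$, the $a$-th channel of $B_1D_Vh^{L-1}$ ranges over a subspace $\mathcal Y_a\subset\mathbf 1^\perp\subset\mathbb R^n$ of dimension at most $|F|\le n-1-d$. Choose the $d$ channels of $h^L$ generically in $\mathbf 1^\perp$, so that they are linearly independent modulo each $\mathcal Y_a$.

With these choices, $\Psi_{V,C}\equiv0$ implies $(V,C)=0$. Indeed, the leading coefficients successively give $D_Vh^\ell=0$ for $\ell\le L-2$. The choice of $h^L$ then gives $C=0$ and $D_Vh^{L-1}=0$. Thus $V$ is a self-stress on an independent set, and vanishes.

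**Choosing the graph.** Every symmetric matrix annihilating $\mathbf 1$ is $D_A$ for some real symmetric $A$. We may therefore choose orthonormal eigenvectors $e_1,\dots,e_{n-1}\in\mathbf 1^\perp$ and eigenvalues $\lambda_s$ freely. The component of the limiting map along $e_s$ is
$$\Lambda_s(V,C)=\sum_i(e_s)_i\,\Psi_{V,C}(\lambda_s)_i\in\mathbb R^d.$$
Changing the sign of an $e_s$ affects no rank, so we may work on the connected analytic manifold $SO(n-1)\times\mathbb R^{n-1}$. At a generic point, every subfamily of the $\Lambda_s$ has its maximal possible rank. By permutation symmetry, this rank depends only on the size of the subfamily.

Suppose a nonzero $(V,C)$ lies in the common kernel. The total rank is then at most $|F|+d^2-1\le n-2$. Some $\Lambda_s$ can therefore be removed without lowering it, and by symmetry any one of them can.

Now fix $s$ and vary $\lambda_s$ alone. The other components are unchanged and already have the maximal total rank. Hence $\Lambda_s(V,C)$ stays zero for every value of $\lambda_s$. This holds for each $s$, and $\Psi_{V,C}$ has zero node mean. So $\Psi_{V,C}\equiv0$, a contradiction.

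There are finitely many sets $F$, so the conclusion holds for all of them simultaneously. □

### A.6 Population dimension

**Local coordinates.** At node $i$, let $w_i^\ell$ be the incoming backward message. It equals $\frac1n\sum_jA_{ij}r_j^\ell$ on a graph and $T_Wr^\ell(u_i)$ in a population. With $\deg_i$ the normalized degree, (2) reads
$$p_i^\ell=\big(\alpha I+\tau(B_0-\deg_iB_1)^\top G_i^\ell\big)p_i^{\ell+1}+\tau w_i^\ell.$$
True gates are invertible. Therefore
$$(p_i^L,w_i^{L-1},\dots,w_i^1)\longmapsto r_i \tag{10}$$
is a block triangular linear bijection of $\mathbb R^N$. For bounded inputs, the gates are bounded away from zero, so its inverse is bounded uniformly in $n$.

**Lemma 9 (Prescribing population messages).** *Let $\omega_1,\dots,\omega_\rho$ be continuous functions of the type, linearly independent in $L^2(\pi)$. Let $a_1,\dots,a_k\in\Omega$ be distinct. As $p$ ranges over continuous terminal signals, the quantities*
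$$p(a_i),\qquad \int\omega_sr^\ell\,d\pi\quad(0\le\ell<L),\qquad Q(p)$$
*jointly take all values.*

*Proof.* Suppose a linear combination of these quantities vanishes for all $p$. Call its coefficients $\gamma_i$, $\tau\theta_s^\ell$, and $C$. Let $\xi$ be the response to the forces $f^\ell=\sum_s\omega_s\theta_s^\ell$. By (8),
$$\sum_i\gamma_i^\top p(a_i)+\int p^\top(\xi^L+Ch^L)\,d\pi=0\qquad\text{for all continuous }p.$$
Since $\pi$ has no atoms, every $\gamma_i$ is zero and $\xi^L+Ch^L=0$ almost everywhere.

Fix a typical type $u$ and put $M_u=B_0-\deg(u)B_1$. As a function of $x$, the forward pass at $(u,x)$ has the form in Lemma 8, with matrix $M_u$ and biases $\beta+B_1T_Wh^\ell(u)$. The response satisfies
$$\xi^{\ell+1}=\alpha\xi^\ell+\tau G^\ell\big(M_u\xi^\ell+B_1\psi^\ell(u)\big),\qquad \psi^\ell=f^\ell+T_W\xi^\ell. \tag{11}$$
The vectors $\psi^\ell(u)$ do not depend on $x$. Thus $\xi^L+Ch^L$ is a polynomial in $(x,t)$ that vanishes on a set of inputs of positive Lebesgue measure. By Lemma 8, it is the zero polynomial.

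Its only term involving the free variable $x$ is $\alpha^LCx$, so $C=0$. Setting $t^\ell=0$ and closing all other gates gives $\tau\alpha^{L-1-\ell}B_1\psi^\ell(u)=0$. Hence every $\psi^\ell$ vanishes almost everywhere. Equation (11) then gives $\xi=0$ and $f=0$, so $\theta=0$. No nontrivial linear relation exists, which proves surjectivity. □

*Proof of Theorem 4.* Condition on the types. Lemma 8, applied to the block diagonal matrix with blocks $M_{u_i}$, gives genericity.

Choose a basis $\omega_s$ among the profiles $W(u_i,\cdot)$. For each $\ell$, the array $(w_i^\ell)_i$ is an injective linear image of $(\int\omega_sr^\ell\,d\pi)_s$, so it lies in a fixed space of dimension $d\rho$. By Lemma 9, these arrays and the values $p(a_i)$ can be chosen freely while $Q(p)=-\mu I$. Lemma 7 and (10) give (6).

The map from velocities to strains of a generic complete framework has kernel of dimension at most $\binom{N+1}2$. If $\rho=k$, then (6) equals $Nk$ and all velocities occur. □

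### A.7 Sampled graphs

We need a standard convergence argument (compare Keriven et al., 2020). Let $g$ be bounded on $\Omega$, and suppose $\max_j\|g_j-g(a_j)\|\to0$ in probability. Given $a_i$, the variables $A_{ij}g(a_j)$, $j\ne i$, are independent and bounded, with mean $T_Wg(u_i)$. Hoeffding's inequality and a union bound give
$$\max_i\Big\|\frac1n\sum_jA_{ij}g_j-T_Wg(u_i)\Big\|\to0\quad\text{in probability}. \tag{12}$$
By induction over layers, sampled states converge uniformly to their population values. So do the backward signals of any fixed continuous terminal signal. Adding a fixed number of nodes with bounded signals changes each average by only $O(1/n)$.

*Proof of Theorem 5.* Enlarge the type of each node $j>k$ by its adjacency vector $(A_{1j},\dots,A_{kj})\in\{0,1\}^k$. These nodes form a sample from a new population $\pi'$, with the same kernel and with noisy features.

Let $\omega_i$ be the $i$-th adjacency coordinate. Given the original type, these coordinates are independent with positive variance. They are therefore linearly independent in $L^2(\pi')$. Lemma 9 gives a finite-dimensional space $\mathcal P$ of continuous terminal signals on which
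$$p\longmapsto\Big(\big(\textstyle\int\omega_ir^\ell\,d\pi'\big)_{i\le k,\ 1\le\ell<L},\ Q(p)\Big)$$
is a bijection.

For $(\gamma,p)\in\mathbb R^{kd}\times\mathcal P$, give the sample the terminal signal equal to $\gamma$ on $U$ and to $p$ elsewhere. For $i\in U$, the message $w_i^\ell$ is the empirical average of $\omega_ir^\ell$, up to $O(1/n)$. By (12) and the law of large numbers, the square linear map
$$(\gamma,p)\longmapsto\big(\gamma,\ (w_i^\ell)_{i\le k,\ 1\le\ell<L},\ Q\big)$$
converges in probability to an invertible map. With probability tending to one, its inverse is bounded by a constant.

Combining this with (10), we obtain $r|_U=v$ and $Q=-\mu I$ from a uniformly bounded terminal signal. The task given by Lemma 7 is bounded as well. □

*Proof of Theorem 6.* Given the types, the inputs have a joint density and are independent of the edges. Corollary 2 therefore shows that, with probability tending to one, the derivative of $h^L$ with respect to the weights inside $U$ is surjective. We next move those weights into $(0,1)$ without changing any state.

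**Edge noise is almost a self-stress.** All sums below run over $U$. Put $E_{ij}=W(u_i,u_j)-A_{ij}$ for $i\ne j$, and $E_{ii}=0$. Let $\widehat H_i$ be $H_i$ minus its mean over $U$, and define
$$g_i=\frac1k\sum_jE_{ij}(H_j-H_i),\qquad \Sigma=\frac1k\sum_i\widehat H_i\widehat H_i^\top,\qquad \Gamma=\frac1k\sum_ig_i\widehat H_i^\top.$$
Symmetry of $E$ gives $\sum_ig_i=0$ and $\Gamma=\Gamma^\top$.

By (12), replacing $H_j$ by its population value changes each $g_i$ by a uniform $o(1)$. Given the nodes, the entries in each row of $E$ are independent, centered, and bounded. Hoeffding's inequality thus gives $\max_i\|g_i\|\to0$ in probability. Moreover, $\Sigma$ converges to the population covariance of $H$. This covariance is positive definite, since Lemma 8 excludes an affine relation among the coordinates of $H$ even at a fixed type.

**An exact correction.** Define the symmetric array
$$Y_{ij}=g_i^\top\Sigma^{-1}\widehat H_j+g_j^\top\Sigma^{-1}\widehat H_i-\widehat H_i^\top\Sigma^{-1}\Gamma\Sigma^{-1}\widehat H_j.$$
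Then $\max_{i,j}|Y_{ij}|\to0$ in probability, $\sum_jY_{ij}=0$, and
$$\frac1k\sum_jY_{ij}(H_j-H_i)=g_i+\Gamma^\top\Sigma^{-1}\widehat H_i-\Gamma\Sigma^{-1}\widehat H_i=g_i.$$
The off-diagonal part $Z$ of $E-Y$ is therefore an exact self-stress on $K_U$.

With probability tending to one, all weights of $A+Z$ inside $U$ lie in $[\delta/2,1-\delta/2]$. For $0<s\le1$, the graph $A+sZ$ then has those weights in $(0,1)$ and has the same states as $A$. For small $s$, its output derivative is still surjective, by continuity. The submersion theorem gives a neighborhood of $h^L$ consisting of feasible outputs.

**The common improvement.** Choose a feasible $A'$ with output $(1+\varepsilon)h^L$, where $\varepsilon>0$. If $R$ is optimal for a task at $A$, then $R/(1+\varepsilon)$ makes the same predictions at $A'$. Hence
$$\Phi_y(A')\le\Phi_y(A)-\frac\mu2\big(1-(1+\varepsilon)^{-2}\big)\|R\|_F^2$$
for every task $y$. □
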